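# The Price of Finite Foresight in the Communication Enabled Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-agent matching problem of Kao, Subramanian and Wei, an informed agent sees the current state and may pay to announce it. We ask what the team gains if this agent also sees $L$ steps ahead, and how fast the optimal average reward $v_L$ approaches its limit $v$. A policy that restarts every $O(L)$ steps loses at least order $1/L$. We prove that the optimal loss is much smaller: when past states are common information, $v-v_L=(\kappa+o(1))/L^2$ for an explicit $\kappa>0$. For fair-coin states the order $1/L^2$ persists in the original information structure, where a deliberate mismatch hides the state. The same theorem gives the exact convergence rate for online matching pennies, where $\kappa\approx19.6$.

**Keywords:** Decentralized team problem, Common information, Costly communication, Lookahead, Posterior matching.

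## 1. Introduction

In many decentralized systems one agent learns of events before they take effect. A transmitter may forecast its channel, and a leading vehicle sees the road before its followers do. Such an agent can use its actions both to earn rewards and to warn its partners. Since forecasts have a limited range, it matters how much range is needed.

The common information (CI) approach (Nayyar et al., 2013) describes a team through its beliefs given what all agents know. Kao, Subramanian and Wei apply it to a matching problem, in which two agents are rewarded when both name the current state. They show that the informed agent should always match, that the previous state is then CI, and that a one-step policy is optimal. Their informed agent knows nothing of the future. Once it has foresight, the agents can build up CI about states that have not yet occurred, and the problem no longer splits into single steps.

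Unlimited foresight is well understood. Gossner et al. (2003, 2006) solve it under perfect monitoring, and their online matching pennies has value $0.8107\ldots$. Cuff and Zhao (2011) and Larrousse et al. (2015) treat other observation structures. These works identify the limit by means of long block codes. For fixed lookahead in real-time coding, Asnani and Weissman (2011) give optimality equations and numerical bounds. We know of no earlier determination of the rate of convergence in the foresight for these games.

Several of our tools come from elsewhere. The interval maps are those of posterior matching (Horstein, 1963; Shayevitz and Feder, 2011), which Li and El Gamal (2015) randomize by cyclic shifts. Martinian and Wornell (2004) and Shayevitz (2010) encode backward in time for block source coding with feedforward. Convergence of backward iterations is classical (Diaconis and Freedman, 1999). Sahai (2008) shows that delay and block length behave differently under feedback. Inverse-square costs of confinement appear in queueing (Berry and Gallager, 2002) and front propagation (Brunet and Derrida, 1997). A difference of root varentropies also governs conversion between distributions (Chubb et al., 2019).

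**Main Contributions:** We determine the loss from finite foresight, including its leading constant (Theorem 11). The lower bound shows that the CI about the future moves like a random walk that must be kept in an interval of length proportional to $L$. The upper bound turns backward encoding into a sliding-window policy with negligible coding loss, and cancels as much of the walk's variance as is possible. For fair-coin states we show that the policy can run on the success bit and the messages alone (Theorem 12). Both results hold when the uninformed agent has a private sensor of moderate accuracy (Theorem 13).

## 2. Problem Formulation

**The Matching Problem with Foresight:** At step $t$, the informed agent A1 sees the state $S_t\in\{\pm1\}$. It chooses $U_t\in\{0,1\}$, and A2 receives $U_tS_t$. The agents then act simultaneously and observe $Y_t=\mathbf 1\{S_t=A^1_t=A^2_t\}$. The reward is $Y_t-cU_t$, where $c\in(0,1)$. The kernel of Kao et al. can be written as
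$$S_t=S_{t-1}(-1)^{Y_{t-1}+1}X_t,$$
where the innovations $X_t$ are i.i.d. with law $p$ and $p(-1)=\epsilon\in(0,1)$. When $\epsilon=1/2$ the states are fair coins unaffected by play, and we take $X_t=S_t$ instead.

We say that A1 has *foresight* $L$ if it knows $X_{1:t+L}$ at step $t$. The model is known, and $v_L$ is the supremum over policies of the upper limit of the expected average reward. Randomization does not raise this value. A2's private sensor is omitted until Subsection 5.2. We consider three versions.

- In the *honest* version A1 always plays $A^1_t=S_t$, as is optimal for $L=0$. Then $Y_t$ reveals $S_t$.
- In the *announced* version A1 may mismatch, and $S_t$ is announced after the step.
- In the *original* version A1 may mismatch, and nothing is announced.

**The Outcome Game:** In the first two versions $S_{t-1}$ is CI, so the action that A2 plans to take on silence amounts to a guess $B_t$ of $X_t$. A2 gains nothing by contradicting a message, since A1 can predict when it will do so. The public *outcome* of a step is $(X_tB_t,U_t,Y_t)$. Both versions are thus instances of the following protocol.

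**Protocol 1** Outcome game

> **input:** a finite set $\Omega=\Omega_+\sqcup\Omega_-$ and rewards $r:\Omega\to\mathbb R$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. A2 chooses $B_t\in\{\pm1\}$ as a function of $\omega_{1:t-1}$.
> 2. Knowing $X_{1:t+L}$, A1 chooses $\omega_t$ from the *available* set $\Omega_{X_tB_t}$.
> 3. Both agents observe $\omega_t$ and receive $r(\omega_t)$.

Online matching pennies is a third instance. There $S_t=X_t$, there are no messages, and the state and both actions are revealed after each step. The table lists one reward for each outcome.

| Game | $\Omega_+$ | $\Omega_-$ |
|---|---|---|
| Honest | $1,\ 1-c$ | $0,\ 1-c$ |
| Announced | $1,\ 0,\ 1-c,\ -c$ | $0,\ 1-c,\ -c$ |
| Online matching pennies | $1,\ 0$ | $0,\ 0$ |

We assume only that both classes are nonempty, that $|\Omega|\ge3$, and that $r$ has a unique maximizer, which lies in $\Omega_+$.

**Notation:** Logarithms are natural, $H$ is entropy, and $H_2$ is binary entropy. A law applied to a string means the product law. Let $Q_\eta(\omega)\propto e^{\eta r(\omega)}$. As $\eta$ goes from $0$ to $\infty$, $H(Q_\eta)$ decreases strictly from $\log|\Omega|$ to $0$. Hence a unique $\theta>0$ satisfies $H(Q_\theta)=H(p)$. Put $Q=Q_\theta$, $D=Q(\Omega_-)$, $\epsilon_0=\min\{\epsilon,1-\epsilon\}$, and
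$$v=\mathbb E_Q\, r,\qquad h=H(p)-H_2(D),\qquad \sigma^2=\operatorname{Var}_p(\log p),\qquad \tau^2=\operatorname{Var}_Q(\log Q).$$
Our constant is
$$\kappa=\frac{\pi^2(\tau-\sigma)^4}{2\,\theta\,\tau^2h^2}.\tag{1}$$
The letters $C$ and $c_0$ denote positive constants that do not depend on $L$ and may change between lines.

**Lemma 1** *We have $D<\epsilon_0$, $h>0$ and $\tau>\sigma$. In particular, $0<\kappa<\infty$.*

**Proof** Let $q=\max Q$. Then $q\ge e^{-H(Q)}\ge1/2$, and $H_2(q)<H(Q)=H_2(\epsilon_0)$ because $|\Omega|\ge3$. So $q>1-\epsilon_0$, which gives the first two claims. The quadratic $(y-\log\epsilon)(y-\log(1-\epsilon))$ vanishes at the values of $\log p$ and is positive at every value of $\log Q$. Since $\mathbb E_p\log p=\mathbb E_Q\log Q$, taking expectations gives $\tau^2>\sigma^2$. ■

**Solution Approach:** Section 3 bounds the loss of every policy from below. Section 4 constructs a policy that attains the bound. Section 5 returns to the original version and to A2's sensor.

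## 3. Stochastic Control Viewpoint: Structural Results and a Lower Bound

### 3.1. The Stock of Common Information

Fix a deterministic policy. The CI is $\mathcal F_t=\sigma(\omega_{1:t})$, and it determines $X_{1:t}$. Let $P_t$ be the law of $\omega_t$ given $\mathcal F_{t-1}$, and let $d_t=\mathrm{KL}(P_t\|Q)$. Define the *stock*
$$W_t=\log p(X_{1:t})-\log\mathbb P(\omega_{1:t})=-\log\mathbb P(\omega_{1:t}\mid X_{1:t})\ge0 .$$
It measures how much the CI says about future innovations.

**Lemma 2** *For every $T$,*
$$\theta\sum_{t=1}^T\mathbb E[v-r(\omega_t)]=\sum_{t=1}^T\mathbb E\,d_t+\mathbb E\,W_T .$$

**Proof** We have $\theta(v-r(\omega))=-\log Q(\omega)-H(p)$. By the chain rule, the left side equals $\sum_t\mathbb E d_t+H(\omega_{1:T})-TH(p)$. ■

Thus $v_L\le v$, even for $L=\infty$. This is the information constraint of Gossner et al. (2006) and Larrousse et al. (2015).

**Remark 3** *If the law of $X_t$ given $\mathcal F_{t-1}$ is $p$, then $P_t(\Omega_-)\ge\epsilon_0$, and Pinsker's inequality gives $d_t\ge2(\epsilon_0-D)^2$. A policy whose information state collapses to the prior every $O(L)$ steps therefore loses at least order $1/L$.*

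Foresight limits the stock of a good policy to about $hL$.

**Lemma 4** *For $t\ge L$ and $\delta>0$,*
$$\mathbb P\big(W_t>(h+2\delta)L\big)\le e^{-\delta L}+\frac{C}{\delta L}\Big(\sqrt L+\sum_{i=t-L+1}^t\mathbb E\sqrt{d_i}\Big).$$

**Proof** Given $X_{1:t}$, only the last $L$ choices of A1 are undetermined, and each carries about $h$ nats. See Appendix A.1. ■

### 3.2. The Cost of Confining the Stock

**Theorem 5** *In every outcome game, $\liminf_{L\to\infty}L^2(v-v_L)\ge\kappa$.*

**Proof** The stock is a difference of two sums with variances $\tau^2$ and $\sigma^2$ per step, so its own variance per step is at least $(\tau-\sigma)^2$. Keeping it in $[0,hL]$ requires a drift, which is paid for through $d_t$. See Appendix A.2. ■

## 4. The Sliding-Window Solution

### 4.1. Relays

A1 will summarize the future by a point of $[0,1)$, and the CI will be an interval containing that point. Time is divided into *stages* of a fixed length $n$. A *plan* $\gamma$ gives A2's guesses within a stage as functions of the earlier outcomes of that stage. For $\omega\in\Omega^n$, let $x(\gamma,\omega)$ be the unique innovation string under which $\omega$ is available against $\gamma$.

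**Definition 6** *A relay of length $n$ for a law $Q'$ on $\Omega$ consists of the following.*

1. *A partition of $[0,1)$ into intervals $I_\gamma$, called cells, indexed by plans. If $\gamma$ is drawn with probability $|I_\gamma|$ and $\omega\sim Q'^n$ is independent of it, then $x(\gamma,\omega)\sim p^n$.*
2. *For each $x\in\{\pm1\}^n$, a piecewise affine map $f_x:[0,1)\to[0,1)$.*
3. *For each interval $J\subset I_\gamma$ and each $\omega$, with $x=x(\gamma,\omega)$, an interval $J(\omega)\subset f_x^{-1}(J)$ of length $|J|\,Q'(\omega)/p(x)$. Distinct strings with the same $x$ get disjoint intervals.*

*The gain of the relay is $\xi=\log p(x(\gamma,\omega))-\log Q'(\omega)$, with $(\gamma,\omega)$ drawn as in item 1.*

We call a pair of positive numbers $(h_0,s)$ *attainable* if, for some $n$ and $C$ and all $\eta$ near $\theta$, the law $Q_\eta$ has a relay of length $n$ with the following properties. Each $f_x$ has at most $C$ pieces, its slopes lie in $[1/C,C]$, and
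$$\mathbb E\log f_X'(\Theta)\le-nh_0,\qquad \operatorname{Var}\xi\le ns^2,$$
where $X\sim p^n$ and $\Theta$ is independent and uniform.

**Lemma 7** *For every $\delta\in(0,h)$, the pair $(h-\delta,\ \tau-\sigma+\delta)$ is attainable.*

**Proof** Posterior matching turns a suitable random plan into a relay. We choose the plan so that the two terms of $\xi$ are almost perfectly correlated while the innovations remain exactly i.i.d. See Appendix B.1. ■

### 4.2. The Policy

Fix an attainable pair and its relays. For a large parameter $w$, put
$$\rho=w^{-1/40},\qquad \ell=\Big\lceil\frac{(1+8\rho)w}{nh_0}\Big\rceil,\qquad k_0=\Big\lceil\frac{4\rho w}{\log2}\Big\rceil,\qquad N=\lceil w^4\rceil .$$
A quantity is *negligible* if it is smaller than every power of $1/w$.

An episode consists of a preamble and $N$ stages. After stage $j$ the agents share an interval $J_j$, whose *level* is $\Lambda_j=-\log|J_j|$. Let $u$ solve
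$$u'=(\pi^2+u^2)(1-\rho^4u^2),\qquad u(0)=0 .$$
Stage $j$ uses the relay for $Q_{\eta_j}$, where
$$\eta_j=\theta(1+a_j),\qquad a_j=\frac{s^2}{\tau^2w}\,u\big(y_{(j-2\ell)^+}\big),\qquad y_j=\frac{\Lambda_j}{w}-\frac12-4\rho .\tag{2}$$
The lag lets A1 know the relays of the next $\ell$ stages in advance.

A *scrambler* is the following random bijection of the circle $[0,1)$. Rotate by a uniform amount, shift each of the two halves cyclically by a uniform amount, and rotate again by a uniform amount. The four amounts are independent. Let $\Psi_1,\dots,\Psi_{N+\ell}$ be independent scramblers known to both agents, and let $X^{(j)}$ be the $j$-th block of $n$ innovations after the preamble. Define
$$g_j=\Psi_j\circ f^{\eta_j}_{X^{(j)}},\qquad \hat\Theta_j=g_{j+1}\circ\cdots\circ g_{j+\ell}(0).$$

**Algorithm 1** Sliding-window signaling (one episode)

> **preamble:** A1 signals the first $k_0$ binary digits of $\hat\Theta_0$. Let $J_0$ be the dyadic interval that A2 receives.
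>
> **for** $j=1,\dots,N$ **do**
>
> 1. Both agents compute $J'=\Psi_j^{-1}(J_{j-1})$. If it is not an interval inside one cell, they freeze the level and finish the episode with a fixed policy.
> 2. A2 follows the plan of the cell containing $J'$.
> 3. A1 produces the available string $\omega$ with $\hat\Theta_j\in J'(\omega)$, or a default available string if there is none.
> 4. Both agents set $J_j=J'(\omega)$.

For the preamble, fix an outcome $\omega^\sharp$ that is not alone in its class. Each digit takes $\lceil\log^2w\rceil$ steps, during which A2 guesses $+1$. A1 uses $\omega^\sharp$ whenever it can if the digit is $1$, and avoids it otherwise. The error probability is negligible and the preamble has length $o(w)$. The policy thus needs foresight
$$n(\ell+1)+o(w)=(1+o(1))\,w/h_0.\tag{3}$$

The next lemma shows that truncating the backward recursion is harmless.

**Lemma 8** *Compose $\ell$ independent maps $\Psi\circ f^\eta_X$, with any fixed sequence of parameters near $\theta$. For any two points, the circle distance between their images is at most $\exp(-nh_0\ell+\ell^{2/3})$, except with uniformly negligible probability.*

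**Proof** Nearby points contract on average, and the scramblers bring distant points together. See Appendix B.2. ■

The *reference chain* starts from $\Lambda_0=k_0\log2$. At stage $j$ it draws $(\gamma,\omega)$ as in Definition 6, with the parameter given by (2), and adds the gain to its level.

**Lemma 9** *Except with negligible probability, the reference chain keeps $\Lambda_j\in[\rho w,(1+7\rho)w]$ for all $j\le N$. Its expected reward per step is at least*
$$v-(1+o(1))\frac{\pi^2s^4}{2\theta\tau^2w^2}.$$

**Proof** See Appendix B.3. ■

**Proposition 10** *If $(h_0,s)$ is attainable, then*
$$\limsup_{L\to\infty}L^2(v-v_L)\le\frac{\pi^2s^4}{2\theta\tau^2h_0^2}.$$

**Proof** Algorithm 1 can be coupled to the reference chain with negligible error. See Appendix B.4. ■

**Theorem 11** *In every outcome game, and in particular in the honest and announced matching problems for all $\epsilon,c\in(0,1)$,*
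$$v_L=v-\frac{\kappa+o(1)}{L^2},$$
*where $\kappa$ is given by (1).*

**Proof** Combine Theorem 5, Lemma 7 and Proposition 10, and let $\delta\to0$. ■

For online matching pennies with a fair coin, $v\approx0.8107$, $\theta\approx2.553$, $h\approx0.314$, $\sigma=0$ and $\tau^2=\theta^2v(1-v)$. This gives $\kappa\approx19.6$.

## 5. Model Generalizations

### 5.1. Generalization to Unannounced States

In the original version, A2 cannot tell whether a silent failure was its own error or a deliberate mismatch by A1. The past states are then not CI. For fair-coin states, there is a relay that does not require A2 to tell the two apart.

All constants in this subsection are those of the announced version. Let $\Omega_*$ consist of the two silent failures, and put
$$q_*=Q(\Omega_*),\qquad q_\pm=Q(\Omega_\pm\setminus\Omega_*),\qquad h'=(1-q_*)\log2-H(q_+,q_-,q_*).$$
Since $H(Q)=\log2$ and the two silent failures are equally likely, the chain rule gives
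$$h'=\sum_\pm q_\pm H\big(Q(\cdot\mid\Omega_\pm\setminus\Omega_*)\big)>0 .$$

**Theorem 12** *In the original version with $\epsilon=1/2$ and any $c\in(0,1)$,*
$$\kappa\le\liminf_{L\to\infty}L^2(v-v_L)\le\limsup_{L\to\infty}L^2(v-v_L)\le\kappa\,(h/h')^2 .$$

**Proof** Announcements cannot hurt, so Theorem 5 gives the first inequality.

For the last, we build a relay of length one for $Q'=Q_\eta$. The cells $I_{+1}$ and $I_{-1}$ are the two halves of $[0,1)$. Also divide $[0,1)$ into intervals $R_+,R_-,R_*$, with $|R_\pm|=Q'(\Omega_\pm\setminus\Omega_*)$ and $|R_*|=Q'(\Omega_*)$. Let $f_x$ map $R_+$ onto $I_x$, $R_-$ onto $I_{-x}$, and $R_*$ onto $[0,1)$, each by an increasing affine map.

For $J\subset I_b$, the set $f_x^{-1}(J)$ has two parts. The part in $R_{bx}$ has length $2|J||R_{bx}|$, and we divide it among $\Omega_{bx}\setminus\Omega_*$ in proportion to $Q'$. The part in $R_*$ has length $|J||R_*|$, and we give it to the available silent failure $\omega$. This is the required length $2|J|Q'(\omega)$, because the two silent failures have the same reward.

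At $\eta=\theta$ we have $\mathbb E\log f_X'(\Theta)=-h'$ and $\operatorname{Var}\xi=\tau^2$. By continuity, $(h'-\delta,\tau+\delta)$ is attainable.

The part in $R_*$ does not depend on $x$, so both silent failures lead to the same next interval. A2 can identify every other outcome from the message and $Y_t$. Taking $\omega^\sharp$ to be an outcome with a message, the agents can therefore run Algorithm 1 without announcements. Proposition 10 with $\sigma=0$ finishes the proof. ■

For $c=1/2$, foresight raises the value from $v_0=3/4$ toward $v\approx0.893$, and the two constants are about $8.4$ and $13.7$. Since $Q$ has full support, Lemma 2 also shows that a nearly optimal A1 mismatches with positive frequency when $L$ is large. This contrasts with Theorem 5 of Kao et al.

### 5.2. Generalization to a Private Sensor

We now restore A2's private observation $O_t=S_t\nu_t$. The signs $\nu_t$ are i.i.d. and independent of the innovations, with $\mathbb P(\nu_t=1)=\beta$. Put $\beta'=\max\{\beta,1-\beta\}$.

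**Theorem 13** *If $\beta'<1-(\log2)/\theta$, then Theorems 11 and 12 hold unchanged for the matching problem with the sensor.*

**Proof** A2 may ignore the sensor, so only the lower bound on the loss is at issue. Every step in which A2 plans to act on the current reading adds a constant to $d_t$. See Appendix A.3. ■

In the example of Subsection 5.1, $\theta\approx4.48$, so the theorem covers all $\beta\in[0.16,0.84]$. It also covers the honest version of the instance $(\epsilon,\beta,c)=(0.1,0.7,0.7)$ simulated by Kao et al., where $\theta\approx4.8$.

## 6. Conclusions

When past states are CI, a team needs foresight $(1+o(1))\sqrt{\kappa/\delta}$ to come within $\delta$ of the unlimited-foresight reward, and this much suffices. Our policy achieves this by holding a stock of CI about the future, which it rarely lets collapse.

Three questions remain open. In the original version we have determined the order of the loss for fair-coin states, but not its constant. For that version with $\epsilon\ne1/2$ we have not determined the limit. Sensors more accurate than Theorem 13 allows are also not covered.

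## References

H. Asnani and T. Weissman. On real time coding with limited lookahead. arXiv:1105.5755, 2011.

R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. on Information Theory*, 48(5), 2002.

É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56(3), 1997.

C. T. Chubb, M. Tomamichel, and K. Korzekwa. Moderate deviation analysis of majorization-based resource interconversion. *Physical Review A*, 99, 2019.

P. Cuff and L. Zhao. Coordination using implicit communication. arXiv:1108.3652, 2011.

P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41(1), 1999.

O. Gossner, P. Hernández, and A. Neyman. Online matching pennies. Discussion Paper 316, Center for the Study of Rationality, 2003.

O. Gossner, P. Hernández, and A. Neyman. Optimal use of communication resources. *Econometrica*, 74(6), 2006.

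M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. on Information Theory*, 9(3), 1963.

H. Kao, V. Subramanian, and C.-Y. Wei. Communication enabled multi-agent cooperative reinforcement learning using the common information approach. Manuscript.

B. Larrousse, S. Lasaulce, and M. R. Bloch. Coordination in distributed networks via coded actions with application to power control. arXiv:1501.03685, 2015.

C. T. Li and A. El Gamal. An efficient feedback coding scheme with low error probability for discrete memoryless channels. *IEEE Trans. on Information Theory*, 61(6), 2015.

E. Martinian and G. W. Wornell. Source coding with fixed lag side information. arXiv:cs/0410008, 2004.

A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. on Automatic Control*, 58(7), 2013.

A. Sahai. Why do block length and delay behave differently if feedback is present? *IEEE Trans. on Information Theory*, 54(5), 2008.

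O. Shayevitz. A symbolic dynamical system approach to lossy source coding with feedforward. arXiv:1001.3486, 2010.

O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. on Information Theory*, 57(3), 2011.

## Appendix A. Proofs of the Lower Bounds

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

### A.1. Proof of Lemma 4

For $\omega\in\Omega_\pm$, let $e(\omega)=-\log Q(\omega\mid\Omega_\pm)$, so that $\mathbb E_Q\,e=h$. Put $\Sigma=\sum_{i=t-L+1}^te(\omega_i)$. Then
$$\mathbb E\big[\exp(W_t-\Sigma)\mid X_{1:t}\big]=\sum_{\omega_{1:t}}\ \prod_{i=t-L+1}^t\exp(-e(\omega_i))\le1,$$
where the sum is over the histories that are possible given $X_{1:t}$. Indeed, $X_{1:t}$ determines $\omega_{1:t-L}$. Each later outcome ranges over a class fixed by $X_{1:t}$ and the earlier outcomes, and its factor sums to one over that class. Markov's inequality gives $\mathbb P(W_t-\Sigma>\delta L)\le\exp(-\delta L)$.

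By Pinsker's inequality, $|\mathbb E_{i-1}e(\omega_i)-h|\le C\sqrt{d_i}$. The remaining part of $\Sigma-hL$ is a martingale with bounded increments. Hence $\mathbb E|\Sigma-hL|\le C(\sqrt L+\sum_i\mathbb E\sqrt{d_i})$, and a second use of Markov's inequality proves the lemma. ■

### A.2. Proof of Theorem 5

Take a sequence of horizons along which the average reward tends to its upper limit. Let $\langle Z_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EZ_t$ along a free ultrafilter on this sequence. This average is shift invariant on processes with bounded means. By Lemma 2, the loss is at least $\langle d_t\rangle/\theta$. We may therefore assume $\langle d_t\rangle\le C/L^2$. All estimates below are uniform over such policies.

**One step.** Write $W_i-W_{i-1}=\phi(X_i)+m_i+M_i$, where
$$\phi=\log p+H(p),\qquad m_i=H(P_i)-H(Q),\qquad M_i=-\log P_i(\omega_i)-H(P_i).$$
The $M_i$ are martingale differences with bounded conditional fourth moments. Entropy and varentropy are bounded on the simplex and smooth near $Q$. Pinsker's inequality thus gives
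$$|m_i|+|\mathbb E_{i-1}M_i^2-\tau^2|\le C\sqrt{d_i}.\tag{4}$$
Let $\mu=-\log Q-H(Q)$, so that $m_i=\mathbb E_{P_i}\mu-d_i$. The Gibbs variational inequality gives $\mathbb E_{P_i}[-a\mu]\le d_i+\log\mathbb E_Qe^{-a\mu}$. Hence, for all sufficiently small $|a|$,
$$a\,m_i\ge-(1+|a|)\,d_i-\tfrac12\tau^2a^2-C|a|^3.\tag{5}$$

**One window.** In this proof let $w=hL$ and $n=\lceil L^{3/2}\rceil$. Define
$$G_t=\mathbb E_t\sum_{i=t+1}^{t+L}\phi(X_i),\qquad \zeta_t=\frac{W_t+G_t}{w}.$$
Then $\mathbb EG_t^2\le\sigma^2L$. We split $\zeta_{t+n}-\zeta_t=y+z$, where
$$wy=\sum_{i=t+1}^{t+n}M_i+\sum_{i=t+L+1}^{t+n}\phi(X_i),\qquad wz=\sum_{i=t+1}^{t+n}m_i+\sum_{i=t+1}^{t+L}\phi(X_i)-G_t+G_{t+n}.$$
Innovations after time $t+L$ are independent of $\mathcal F_t$. Therefore
$$\mathbb E_t(y+z)=\frac1w\,\mathbb E_t\sum_{i=t+1}^{t+n}m_i.\tag{6}$$
By (4), $\langle z^2\rangle\le C(n^2\langle d_t\rangle+L)/w^2=o(n/w^2)$. By Burkholder's inequality, $\mathbb E_ty^2\le Cn/w^2$ and $\mathbb E_t|y|^3\le Cn^{3/2}/w^3=o(n/w^2)$. The conditional triangle inequality gives
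$$\frac{w^2}{n}\,\mathbb E_ty^2\ge\Bigg(\sqrt{\frac1n\,\mathbb E_t\sum_{i=t+1}^{t+n}M_i^2}-\sigma\sqrt{1-\frac Ln}\Bigg)^2.\tag{7}$$
By (4), the right side is bounded and tends to $(\tau-\sigma)^2$ in the mean $\langle|\cdot|\rangle$.

**A test function.** Fix $\delta>0$. Choose a bounded $F$ with three bounded derivatives such that
$$F(\zeta)=-\frac{(\tau-\sigma)^2}{\tau^2}\log\sin\frac{\pi(\zeta+2\delta)}{1+4\delta}\qquad\text{on }[-\delta,1+\delta].$$
On this interval $F''>0$, and
$$(\tau-\sigma)^2F''-\tau^2F'^2=\frac{\pi^2(\tau-\sigma)^4}{\tau^2(1+4\delta)^2}.$$
By Lemma 4 and the bound on $G_t$, we have $\langle\mathbf 1\{\zeta_t\notin[-\delta,1+\delta]\}\rangle=o(1)$. Taylor's formula gives
$$F(\zeta_{t+n})-F(\zeta_t)\ge F'(\zeta_t)(y+z)+\tfrac12F''(\zeta_t)y^2-C\big(|y|^3+|yz|+z^2\big).$$
The left side averages to zero. Apply (6) and (5), with $a=F'(\zeta_t)/w$, to the first term, and (7) to the second. This yields
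$$0\ge-(1+o(1))\,n\langle d_t\rangle+\frac{n}{2w^2}\left(\frac{\pi^2(\tau-\sigma)^4}{\tau^2(1+4\delta)^2}-o(1)\right).$$
Divide by $n\theta$ and let $\delta\to0$. ■

### A.3. Proof of Theorem 13

It suffices to treat the honest and announced versions. Fix a deterministic policy. A2's action on silence is a function of $O_t$, and this function is chosen from its past. Call $t$ a *sensor step* if the function is not constant, so that A2 follows or flips the reading.

In a sensor step, let the outcome record $X_t$, $U_t$, and whether A1 matches. Assign reward $\beta'$ to a silent match and $0$ to a silent mismatch. In any step with a message, record whether A1 matches in place of $Y_t$, and assign $1-c$ or $-c$ accordingly. The outcome and A2's function are jointly independent of $\nu_t$. The assigned rewards therefore dominate the true ones in expectation.

Now include the whole sequence $\nu$ in $\mathcal F_0$, and define $W_t$ conditionally on it. Given $\nu$, the outcomes determine the past innovations and A2's history, and $\omega_t$ is a function of $X_{1:t+L}$. Extend $Q$ to the sensor outcomes by the same formula $e^{\theta r(\omega)}/\sum_{\Omega}e^{\theta r}$. Their total mass is less than one, because $2e^{\theta\beta'}<e^\theta$. Hence $c_0\le d_t\le C$ in every sensor step.

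Lemma 2 holds with the same proof. Inequalities (4) and (5) hold in sensor steps because $d_t\ge c_0$ and their other terms are bounded. In Lemma 4, define $e(\omega)$ for a sensor outcome as the logarithm of the number of available outcomes. The proof in Appendix A.2 uses nothing else. ■

## Appendix B. Proofs for the Sliding-Window Policy

### B.1. Proof of Lemma 7

Let $Q'=Q_\eta$ for $\eta$ in a small compact neighborhood of $\theta$. Let $D'$ and $\tau'$ be the corresponding values of $D$ and $\tau$.

**From a random plan to a relay.** Suppose that a random plan $\gamma$, independent of $\omega\sim Q'^n$, gives $X=x(\gamma,\omega)\sim p^n$. Take cells of length $\mathbb P(\gamma)$. For each $x$, divide $[0,1)$ into intervals of lengths $\mathbb P(\gamma\mid x)$, and let $f_x$ map each onto the corresponding cell by an increasing affine map.

The slopes are $p(x)/\mathbb P(x\mid\gamma)$. They are uniformly bounded above and below, since $\mathbb P(x\mid\gamma)\ge(\min Q')^n$. For $J\subset I_\gamma$, the interval $f_x^{-1}(J)$ has length $|J|\,\mathbb P(x\mid\gamma)/p(x)$, so it splits into intervals $J(\omega)$ of the required lengths. This is a relay, and
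$$\mathbb E\log f_X'(\Theta)=-I(\gamma;X).$$

**One letter.** Since $D'<\epsilon_0$, there is a nondegenerate law $p_B$ on $\{\pm1\}$ with mean $(1-2\epsilon)/(1-2D')$. A guess $B\sim p_B$ and an independent outcome $\omega\sim Q'$ give an innovation $X\sim p$. If $\epsilon=1/2$, take $n=1$ and $\gamma=B$. Then $I(\gamma;X)=H(p)-H_2(D')$ and $\operatorname{Var}\xi=\tau'^2$, which proves the lemma in this case.

Otherwise, let $\mathsf b,\mathsf x,\mathsf z$ be $B$, $\log p(X)$ and $\log Q'(\omega)$, each standardized to mean zero and variance one. We have $\mathbb E\,\mathsf{bz}=0$ and $\mathbb E\,\mathsf{bx}\ne0$, and hence $\mathbb E\,\mathsf{xz}<1$. Set
$$\chi=\frac{1-\mathbb E\,\mathsf{xz}}{\mathbb E\,\mathsf{bx}},\qquad \mathsf y=\mathsf b-\frac{\mathsf x-\mathsf z}{\chi}.$$
Expanding gives $\mathbb E\,\mathsf y^2=1$ and $\mathbb E\,\mathsf{yx}=0$. Since $X$ is binary and $\mathsf y$ is centered, $\mathbb E[\mathsf y\mid X]=0$.

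**Blocks.** Let $n=mk$, and divide the stage into $m$ blocks of length $k$. Write $\mathsf b_j,\mathsf x_j,\mathsf y_j,\mathsf z_j$ for the sums over block $j$, divided by $\sqrt k$.

Consider a block whose guesses and outcomes have law $p_B^k\otimes Q'^k$. Given its innovations, $\mathsf y_j$ is a normalized sum of independent, bounded, centered variables, and its conditional variance tends to one in probability. By the Berry–Esseen theorem and bounded fourth moments, this conditional law and the law of $\mathsf b_j$ both approach $\mathcal N(0,1)$ in quadratic Wasserstein distance. They therefore admit a coupling whose mean square error, averaged over the innovations, is at most $\delta_k^2$. Here $\delta_k\to0$ uniformly in $\eta$.

Draw the guesses of the first block from $p_B^k$. After block $j$, A2 knows its innovations and $\mathsf y_j$, and draws $\mathsf b_{j+1}$ from this coupling. The value $\mathsf b_{j+1}$ fixes the number of guesses $+1$ in the next block. They are placed at the first positions of a fresh uniform ordering of that block. All auxiliary randomness can be drawn in advance, and it then determines a plan $\gamma$.

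By induction, the guesses of block $j+1$ have law $p_B^k$ and are independent of the innovations of blocks $1,\dots,j$. Hence $X\sim p^n$ exactly.

Given the auxiliary randomness, $X$ is determined by the classes of the $n$ outcomes and by the $m$ counts. Thus
$$I(\gamma;X)\ge n\big(H(p)-H_2(D')\big)-m\log(k+1).$$
Finally,
$$\frac{\xi-\mathbb E\xi}{\sqrt k}=\sum_j(\sigma\mathsf x_j-\tau'\mathsf z_j)=(\sigma-\tau')\sum_j\mathsf z_j+\sigma\chi\sum_j(\mathsf b_j-\mathsf y_j).$$
The last sum equals $\mathsf b_1-\mathsf y_m+\sum_{j<m}(\mathsf b_{j+1}-\mathsf y_j)$, so its $L^2$ norm is at most $2+m\delta_k$. It follows that
$$\sqrt{\operatorname{Var}\xi/n}\le|\tau'-\sigma|+\sigma|\chi|\,\frac{2+m\delta_k}{\sqrt m}.$$
Choose $m$ large, then $k$ large, and then shrink the neighborhood of $\theta$. ■

### B.2. Proof of Lemma 8

Let $\Delta_i$ be the distance between the two points after $i\ge1$ maps. We condition on all randomness in these maps except the last rotation. This fixes $\Delta_i$ and leaves the first point uniform. The slope $\lambda_{i+1}$ of the next relay map at that point therefore has a bounded logarithm, with conditional mean at most $-nh_0$. So there are $\alpha\in(0,1)$ and $c_1>0$ for which the conditional mean of $\lambda_{i+1}^\alpha$ is at most $1-2c_1$.

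Call step $i+1$ a *cut* if the short arc between the points contains an endpoint of a piece of the relay map, or if its image contains a discontinuity of the scrambler. A scrambler has at most four discontinuities on the circle, each uniformly distributed. A cut thus has conditional probability at most $C_1\Delta_i$. Without a cut, $\Delta_{i+1}\le\lambda_{i+1}\Delta_i$.

Put $\delta=\min\{c_1/C_1,1/10\}$ and $V_i=\min\{\Delta_i,\delta\}^\alpha$. If $\Delta_i<\delta$, the conditional mean of $V_{i+1}$ is at most
$$(1-2c_1)\Delta_i^\alpha+C_1\Delta_i\delta^\alpha\le(1-c_1)V_i .$$

For the case $\Delta_i\ge\delta$, observe that a scrambler brings any two points within $\delta/2$ with probability at least $\delta^3/4$. If they are already that close, their distance is preserved with probability at least $1-2\delta$. Otherwise the first rotation puts them in different halves with probability at least $\delta$. Both then land within $\delta/4$ of $1/2$ with probability $\delta^2/4$.

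In both cases $V_i$ contracts in conditional mean by a fixed factor, so $\mathbb EV_i\le Ce^{-c_0i}$. Since $\Delta_i\le V_i/\delta$, a cut after step $\sqrt\ell$ has probability at most $Ce^{-c_0\sqrt\ell}$. If there is none, then $\log\Delta_\ell\le\sum_{i>\sqrt\ell}\log\lambda_i$. By Azuma's inequality, this sum exceeds $-nh_0\ell+\ell^{2/3}$ with probability at most $Ce^{-c_0\ell^{1/3}}$. ■

### B.3. Proof of Lemma 9

Put $K=\rho^{-2}=w^{1/20}$. The function $u$ is odd and increasing, with $|u|<K$, $u'\le\pi^2+u^2$ and $|u''|\le CK^3$. It reaches $K/2$ at the point
$$\int_0^{K/2}\frac{dz}{(\pi^2+z^2)(1-z^2/K^2)}\le\frac12+\frac{2}{3K}\le\frac12+\rho .$$
The gains are bounded, and $|a_j|\le CK/w$. The conditional mean of the $j$-th gain is
$$n\big(H(Q_{\eta_j})-H(Q)\big)=-n\tau^2a_j+O(a_j^2).\tag{8}$$
Also, $\mathrm{KL}(Q_{\eta_j}\|Q)=\tfrac12\tau^2a_j^2+O(|a_j|^3)$.

**Confinement.** By Azuma's inequality, except with negligible probability, the martingale part of $\Lambda$ changes by at most $\sqrt k\log w$ over every run of $k$ stages. On this event,
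$$|y_{j-1}-y_{(j-2\ell)^+}|\le Cw^{-1/2}\log w<\rho .\tag{9}$$
Whenever $y_{j-1}>1/2+2\rho$, the drift (8) is therefore at most $-c_0K/w$. We have $|y_0|\le1/2$. For $y$ to exceed $1/2+3\rho$, its last climb from $1/2+2\rho$ would require
$$\rho w\le C+\max_k\big(\sqrt k\log w-c_0Kk/w\big)\le C\rho^2w\log^2w .$$
This fails for large $w$. The lower side is symmetric. So $|y_j|\le1/2+3\rho$ for all $j\le N$, which is the first claim.

**Reward.** Let $F(y)=(s^2/\tau^2)\int_0^yu$, so that $F\ge0$ and $F''\ge0$. Abbreviate $u=u(y_{j-1})$, $u'=u'(y_{j-1})$ and $\tilde u=u(y_{(j-2\ell)^+})$. Taylor's formula, (8) and $\operatorname{Var}\xi\le ns^2$ give
$$\mathbb E\big[F(y_j)-F(y_{j-1})\mid\text{past}\big]+n\,\mathrm{KL}(Q_{\eta_j}\|Q)\le\frac{ns^4}{2\tau^2w^2}\big(u'-2u\tilde u+\tilde u^2\big)+\frac{CK^3}{w^3}.$$
The bracket on the right is at most $\pi^2+(u-\tilde u)^2$. By (9), $\mathbb E(u-\tilde u)^2\le CK^4w^{-1}\log^2w=o(1)$. Summing over stages, with $F(y_0)\le CK$, we obtain
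$$\sum_{j=1}^N\mathbb E\,\mathrm{KL}(Q_{\eta_j}\|Q)\le(1+o(1))\frac{N\pi^2s^4}{2\tau^2w^2}.$$
Now $\theta(v-\mathbb E_{Q_\eta}r)=\mathrm{KL}(Q_\eta\|Q)+H(Q_\eta)-H(Q)$. So $\theta$ times the total expected loss is $n$ times the sum above, plus $\mathbb E(\Lambda_N-\Lambda_0)=O(w)$. Dividing by $\theta nN$ proves the second claim. ■

### B.4. Proof of Proposition 10

Let $\mathcal H_j$ be generated by the innovations of the preamble and by $(X^{(i)},\Psi_i)_{i\le j}$. By induction, $J_j$ is $\mathcal H_{j+\ell}$-measurable. Also, $\Lambda_0$ is deterministic. By (2), the parameters $\eta_1,\dots,\eta_{j+\ell}$ are then $\mathcal H_j$-measurable.

**The untruncated recursion.** Take an independent uniform point $\Theta_{N+\ell}$, and set $\Theta_{j-1}=g_j(\Theta_j)$ using the maps of the actual run. We claim that $\Theta_j$ is uniform and independent of $\mathcal H_j$. If this holds for $j$, then $\Psi_j$ is independent of $(\mathcal H_{j-1},X^{(j)},\Theta_j)$, and its last rotation gives the claim for $j-1$.

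Given $\mathcal H_j$, the next $\ell$ parameters are fixed, and $\Theta_{j+\ell}$ is independent of the next $\ell$ maps. Lemma 8 therefore shows that, except with negligible probability,
$$\operatorname{dist}(\hat\Theta_j,\Theta_j)\le\exp\big(-(1+8\rho)w+\ell^{2/3}\big)\qquad\text{for all }j\le N.\tag{10}$$

**The ideal run.** Run Algorithm 1 a second time, with the same innovations, scramblers and parameters $\eta_j$. Use $\Theta_j$ in place of $\hat\Theta_j$, and let the preamble be error free. This *ideal run* dies if the test in line 1 fails or if line 3 finds no string. Denote its intervals by $J_j^*$.

Given $\mathcal H_j$, the ideal history through stage $j$ is a function of $\Theta_j$. The values of $\Theta_j$ that produce a given surviving history are exactly the points of $J_j^*$. This is because $g_i(J_i^*)\subset J_{i-1}^*$ and the candidate intervals at each stage are disjoint. Given $\mathcal H_j$, that history thus has probability $|J_j^*|$, and conditionally on it $\Theta_j$ is uniform on $J_j^*$.

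Fix $\mathcal H_{j-1}$ and a surviving history with interval $J$. Let $E_\gamma$ be the event that $J'=\Psi_j^{-1}(J)$ is an interval inside $I_\gamma$. Given $\mathcal H_{j-1}$ alone, its probability is $|I_\gamma|-O(|J|)$. The history occurs and is followed by $(\gamma,\omega)$ exactly when $E_\gamma$ holds, $X^{(j)}$ equals $x=x(\gamma,\omega)$, and $\Theta_j\in J'(\omega)$. The conditional probability of $(\gamma,\omega)$ is therefore
$$\frac1{|J|}\,\big(|I_\gamma|-O(|J|)\big)\,p(x)\,\frac{|J|\,Q_{\eta_j}(\omega)}{p(x)}=\big(|I_\gamma|-O(|J|)\big)\,Q_{\eta_j}(\omega).\tag{11}$$

**Coupling.** Construct the reference chain on the same space, stage by stage. Couple it maximally to the ideal run whenever their histories and current parameters agree. Each of the following events has negligible probability.

1. The preamble is received incorrectly.
2. The reference chain leaves $[\rho w,(1+7\rho)w]$. This is Lemma 9.
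3. The coupling fails at a stage with $|J^*_{j-1}|\le e^{-\rho w}$. This follows from (11).
4. For some $j$ the ideal run is alive, $|J^*_j|\ge e^{-(1+7\rho)w}$, and $\hat\Theta_j\notin J^*_j$. Under (10), this requires $\Theta_j$ to lie in a fraction $2e^{-\rho w+\ell^{2/3}}$ of $J_j^*$, next to its endpoints.

If none of these occurs, induction on $j$ shows that the actual run, the ideal run and the reference chain have the same parameters and outcomes throughout the episode.

The preamble loses $O(w)$ in total, which is $O(w^{-3})$ per step. By Lemma 9, the expected loss per step of an episode is at most $(1+o(1))\pi^2s^4/(2\theta\tau^2w^2)$. Some fixed choice of the scramblers does at least as well as this average. Using it in every episode gives a deterministic policy. By (3) we may take $w=(1-o(1))h_0L$, which proves the proposition. ■
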